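# Beyond the error variance: minimax rates for constant conditional functionals in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

A constant error variance is a smooth function of conditional moments that does not vary with the covariate. So are a constant treatment effect, odds ratio or partial correlation. We study all such problems with curved level surfaces, for moments of smoothness $s$ in dimension $d$. On a grid the optimal rate is always $n^{-\min(1/2,\,2s/d)}$. Under a random design of unknown density, the problems split into two types, according to whether the level surfaces agree with quadrics to third order. For $s\le1$ and $d>12s$, the two minimax exponents are $4s/(d+4s)$ and $10s/(3d+4s)$. In this range a probit treatment effect is polynomially harder to estimate than a logit one. We determine the exponent for all $s$ and $d$, except for the second type when $1<s<2$ and $d>12s/(2-s)$. There we bound it from both sides and prove that the types still differ.

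*Key Words:* variance estimation, treatment effect, random design, minimax rate, high dimension

## 1. INTRODUCTION

Consider independent observations with $X_i\in[0,1]^d$ and $Y_i\in\mathbb R^N$ such that

$$Y_i=f(X_i)+\xi_i,\qquad E(\xi_i\mid X_i)=0,\qquad \Phi(f(x))=\theta\ \text{ for all }x. \tag{1}$$

The function $\Phi$ is known, while $f$ is unknown and has Hölder smoothness $s$. The target is the number $\theta$.

Taking $Y=(U,U^2)$ and $\Phi(z)=z_2-z_1^2$ gives the error variance of a scalar regression. Taking for $Y$ the cell indicators of a binary treatment and a binary outcome gives a constant treatment effect on any link scale.

Spokoiny (2002) showed that for $s=2$ the variance is root-$n$ estimable on a grid exactly when $d\le8$, and that the rate is $n^{-4/d}$ in higher dimensions. Wang et al. (2008) and Cai et al. (2009) treated general $s$. A random design helps because it contains unusually close pairs. For $s<1$ and $d>4s$ these give the rate $n^{-4s/(d+4s)}$; see Robins et al. (2008) and Shen et al. (2020). For $s>1$ and $d>4s$, Aronow and Lopatto (2026) and Dobriban et al. (2026) attained $n^{-2(s+1)/(d+4)}$. Aronow and Lopatto proved both exponents optimal when the design density is only bounded above and below.

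Work on more general models has concentrated on the root-$n$ regime; see Severini and Wong (1992), Liu et al. (2017) and Bonhomme et al. (2026). Outside that regime one might expect every curved $\Phi$ to behave like its quadratic approximation, and hence like the variance. For integral functionals of a density, the cubic term does not worsen the rate (Kerkyacharian and Picard, 1996).

We show that this expectation is correct on a grid, and under random design for $s\ge2$, but that it fails in general. Two observations at nearly the same point provide almost unbiased estimates of quadratic polynomials in $f$. If no quadric follows the level surface of $\Phi$ to third order, then in high dimensions a third observation must be found nearby, and this changes the exponent. The special role of the logit link that results resembles Chamberlain's (2010) theorem on binary panel data.

## 2. THE ESTIMATE

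Throughout, $t=\min(s,1)$ and $\delta=n^{-s/d}$.

### 2.1. Two types of constraint

Let $f$ take values in a compact convex set $K$ with nonempty interior. Let $\Phi$ be $C^\infty$ near $K$, with nonvanishing gradient, and write $\Phi_j(z)=D^j\Phi(z)/j!$. Denote by $P_z$ and $T_z$ the restrictions of the forms $\Phi_2(z)[v,v]$ and $\Phi_3(z)[v,v,v]$ to the tangent space $\{v:\Phi_1(z)v=0\}$. We assume that the level surfaces are curved, meaning that $P_z$ is not the zero form for any $z\in K$.

DEFINITION 2.1. *The function $\Phi$ is of **quadric type** if the polynomial $P_z$ divides $T_z$ for every $z\in K$. Otherwise it is of **cubic type**.*

Multiplying $\Phi-\Phi(z)$ by a smooth nonvanishing function $u$ changes $(P_z,T_z)$ into $(uP_z,\ uT_z+P_z\,Du)$. Divisibility therefore depends only on the level surface, and it holds when that surface is a quadric. For nondegenerate surfaces of dimension at least two, the converse is the Maschke–Pick–Berwald theorem (Nomizu and Sasaki, 1994), which we do not need.

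For the quadric type there are a linear form $l_z$ and a symmetric bilinear form $R_z$, smooth in $z$ near $K$, with

$$\Phi_3(z)[v,v,v]=l_z(v)\,\Phi_2(z)[v,v]+R_z[v,v]\,\Phi_1(z)v+O\big(\operatorname{dist}(z,K)\,|v|^3\big). \tag{2}$$

Indeed, require $l_z(\nabla\Phi(z))=0$. The map $(l,R)\mapsto l\Phi_2+R\Phi_1$ is then injective, so the least squares solution is smooth in $z$. Its residual vanishes on $K$.

### 2.2. The local statistics

Given responses $y_i$ and centers $z_i$, put $v_i=y_i-z_i$. For $i=1,2$ let $i'=3-i$, and evaluate all coefficients at $z_i$. The *three-point rule* is

$$A_i=\Phi+\Phi_1v_i+\Phi_2[v_i,v_{i'}]+\Phi_3[v_1,v_2,v_3],\qquad B_i=1.$$

For the quadric type we use instead the *two-point rule*

$$B_i=1-l(v_i)-R[v_i,v_{i'}],\qquad A_i=\Phi B_i+\Phi_1v_i+\Phi_2[v_i,v_{i'}]-l(v_i)\,\Phi_1v_{i'}.$$

Set $A=(A_1+A_2)/2$ and $B=(B_1+B_2)/2$. Both are affine in each $y_i$.

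### 2.3. The procedure

We describe the procedure for a random design. It has two parameters $0<\varepsilon\le\rho\le1$. Put $q=\lceil 10d/t\rceil$.

*Pilot.* Using half of the sample, average $Y\mathbf 1(|Y|\le n^{1/8})$ over cubes with side of order $n^{-1/(2d)}$. Project the result onto $K$ and call it $\tilde f$. From the other half, keep a Poisson$(n/4)$ number of observations. If there are not enough, return any value in $\Phi(K)$.

*Usable cubes.* In a reference cube, fix disjoint small boxes around the nodes of a tensor grid with $\lceil s\rceil$ nodes per axis, and one further small box. Choose them so that interpolation by polynomials of coordinate degree less than $\lceil s\rceil$, at one point from each node box, is uniformly stable. Partition $[0,1]^d$ into copies of the reference cube with side $h\asymp n^{-1/d}$.

A cube is *usable* if every node box contains at least $q$ points and the further box contains points $X_1,X_2$ with $|X_1-X_2|\le\varepsilon h$. The three-point rule also requires a third point there with $|X_1-X_3|\le\rho h$. In a usable cube, $q$ disjoint sets of nodes give $q$ interpolants of the responses. Let $Z^k$ be the vector of values of the $k$th interpolant at the two or three selected points.

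*Polarization.* Let $\tilde A$ be the Taylor polynomial of $A$ of degree $q$ in the centers, expanded at $z_i=\tilde f(X_1)$ for all $i$. Put

$$\hat A=\frac1{q!}\sum_{\emptyset\ne S\subset\{1,\dots,q\}}(-1)^{q-|S|}\,|S|^q\ \tilde A\Big(Y;\ \frac1{|S|}\sum_{k\in S}Z^k\Big), \tag{3}$$

and define $\hat B$ in the same way. By the polarization identity, (3) is affine in each $Z^k$, and its weights sum to one.

The estimate $\hat\theta$ is $\sum\hat A/\sum\hat B$, with sums over the usable cubes, projected onto $\Phi(K)$. If the ratio is undefined, take any value in $\Phi(K)$.

Correcting a close pair by a local interpolant is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). Inserting independent estimates into a Taylor expansion follows Koltchinskii and Li (2023).

## 3. PROPERTIES

Let $\mathcal F(s,L)$ consist of the $K$-valued functions whose derivatives of orders $1,\dots,\lceil s\rceil-1$, and whose Hölder seminorm of order $s$, are bounded by $L$.

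The conditional law of $Y$ may be any law on a given set $\mathcal Y$ with second moment at most $C_2$. We assume that $K$ lies in the interior of the convex hull of finitely many points $y\in\mathcal Y$ with $|y|^2\le C_2$. We consider two designs.

**ED.** The design is the regular grid of $n$ points in $[0,1]^d$.

**RD.** The design points are i.i.d. with an unknown density satisfying $p_-\le p\le p_+$, where $0<p_-<1<p_+$.

Let $\mathcal R_n$ be the minimax root mean squared error for $\theta$. The supremum runs over $f\in\mathcal F(s,L)$ satisfying (1), over the conditional laws and, under RD, over $p$. Define

$$r(\omega)=\frac{2(s+t)+6\omega s}{d+4t+2\omega d},\qquad 0\le\omega\le1 .$$

As $\omega$ grows, $r(\omega)$ moves from $r(0)$ towards $3s/d$. It is strictly decreasing exactly when $r(0)>3s/d$, that is, when

$$d\,(2t-s)>12st. \tag{4}$$

### 3.1. The rate of estimation

THEOREM 3.1. *For suitable $\varepsilon$ and $\rho$, the estimate satisfies $E(\hat\theta-\theta)^2\le Cn^{-2r}$ uniformly over the model, where*

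- *$r=\min\{1/2,\ 2s/d\}$ under ED;*
- *$r=\min\{1/2,\ r(0)\}$ under RD, for the quadric type;*
- *$r=\min\{1/2,\ r(0),\ r(1)\}$ under RD, for the cubic type.*

### 3.2. Rate optimality

THEOREM 3.2. *Under either design, $\mathcal R_n\ge cn^{-1/2}$. Under ED, also $\mathcal R_n\ge cn^{-2s/d}$.*

THEOREM 3.3. *Assume RD and $d>4s$. For every $\kappa>0$ and all large $n$:*

*(i) $\mathcal R_n\ge n^{-r(0)-\kappa}$.*

*(ii) If $\Phi$ is of cubic type and (4) holds, then $\mathcal R_n\ge n^{-r(2t/s-1)-\kappa}$.*

For $s\le1$ we have $2t/s-1=1$, so part (ii) matches Theorem 3.1. Together the theorems give the main result.

COROLLARY 3.1. *Under RD, $\mathcal R_n=n^{-r+o(1)}$ with the exponents below. The last entry bounds the lower and upper limits of $-\log\mathcal R_n/\log n$.*

| Range | Quadric type | Cubic type |
|---|---|---|
| $d\le4s$ | $1/2$ | $1/2$ |
| $d>4s$ and (4) fails | $\frac{2(s+t)}{d+4t}$ | $\frac{2(s+t)}{d+4t}$ |
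| $s\le1$, $d>12s$ | $\frac{4s}{d+4s}$ | $\frac{10s}{3d+4s}$ |
| $1<s<2$, $d>\frac{12s}{2-s}$ | $\frac{2(s+1)}{d+4}$ | between $r(1)$ and $r(2/s-1)$ |

*In particular, the risks of the two types differ by a power of $n$ if and only if (4) holds.*

*Remark 3.1.* For $s=2$, the critical dimension is 8 for every curved $\Phi$ and for both designs. Above it, the exponent is $4/d$ under ED and $6/(d+4)$ under RD.

*Remark 3.2.* We have not determined the exponent in the last entry of the table, nor the factors $n^{o(1)}$.

### 3.3. Examples

The conditional variance, the conditional covariance and the slope $\operatorname{Cov}(U,W\mid X)/\operatorname{Var}(W\mid X)$ have quadrics as level surfaces. Other familiar parameters do not.

Let $W$ and $U$ be binary, with

$$P(W=1\mid X)=\pi(X),\qquad P(U=1\mid W,X)=\Lambda\big(b(X)+\theta W\big), \tag{5}$$

where $\pi$ and $b$ are unknown, and $\Lambda$ is smooth with $\Lambda'>0$. This is model (1) with $Y=(W,WU,(1-W)U)$. Let $\mathcal S\Lambda=\Lambda'''/\Lambda'-\frac32(\Lambda''/\Lambda')^2$ be the Schwarzian derivative.

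PROPOSITION 3.1. *Model (5) has curved level surfaces. It is of quadric type exactly when $\mathcal S\Lambda(b+\theta)=\mathcal S\Lambda(b)$ throughout $K$. The identity, log and logit links are of quadric type. The probit and complementary log-log links are of cubic type, and so is the conditional correlation.*

For example, with Lipschitz $\pi$ and $b$ and $d\ge13$, the exponent is $4/(d+4)$ for the logit link and $10/(3d+4)$ for the probit link.

## 4. PROOFS

### 4.1. Proof of Theorem 3.1

Except with probability $O(1/n)$, every pilot cube contains at least $c\sqrt n$ points. The truncation bias is $O(n^{-1/8})$ and the smoothing bias is $O(n^{-t/(2d)})$. Hoeffding's inequality then gives $\|\tilde f-f\|_\infty\le n^{-t/(10d)}$, except with probability $O(1/n)$. Condition on such a pilot and on the design.

Fix a usable cube, and let $z$ be an average of some of the vectors $EZ^k$. Put $y_i=f(X_i)$ and $v_i=y_i-z_i$. Interpolation reproduces the Taylor polynomial of $f$ and is stable, so

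$$|v_i|\le C\delta,\quad |v_1-v_2|\le C\delta\varepsilon^t,\quad |v_1-v_3|\le C\delta\rho^t,\quad |z_1-z_2|\le C\varepsilon^t. \tag{6}$$

Suppose first that all arguments $v_j$ in $A_i-\theta B_i$ are replaced by $v_i$. The result is $O(\delta^4)$. For the three-point rule this is Taylor's formula for $\Phi(y_i)=\theta$. For the two-point rule, put $\tau=\theta-\Phi(z_i)=\Phi_1v_i+\Phi_2[v_i,v_i]+O(\delta^3)$. The claim follows because (2) gives

$$\Phi_3[v_i,v_i,v_i]=l(v_i)(\tau-\Phi_1v_i)+\tau R[v_i,v_i]+O(\delta^4).$$

Now undo the replacement. The cubic term changes by $O(\delta^3\rho^t)$. Let $G_z$ be the bilinear part of $A_i-\theta B_i$ at center $z$. Up to sign, the two bilinear terms together change by

$$G_{z_1}[v_1-v_2,\,v_1-v_2]+(G_{z_1}-G_{z_2})[v_2,\,v_1-v_2]=O(\delta^2\varepsilon^{2t}).$$

Hence $B=1+O(\delta)$ and

$$|A-\theta B|\le C\,(\delta^2\varepsilon^{2t}+\delta^3\rho^t+\delta^4), \tag{7}$$

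where the middle term is absent for the two-point rule.

The statistics $\hat A$ and $\hat B$ are affine in each of their independent arguments. Their variances are therefore bounded, and their means are obtained by inserting the means of the arguments into (3). The Taylor remainder is then $O(1/n)$, by the choice of $q$. So $E(\hat A-\theta\hat B)$ obeys (7) up to $O(1/n)$, and $E\hat B=1+o(1)$.

Under ED, split the grid by the parity of the first index and keep the whole second half. Take $h$ a large multiple of $n^{-1/d}$ and $\varepsilon=\rho=1$. All cubes are usable, and the risk is $O(\delta^2+n^{-1/2})$.

Under RD, put $\Delta=n^{-r}$ and

$$\varepsilon^{2t}=\min(1,\Delta/\delta^2),\qquad \rho^t=\min(1,\Delta/\delta^3),$$

with $\rho=1$ for the two-point rule. Since $r<4s/d$, we have $\varepsilon\le\rho$, and (7) is $O(\Delta)$. The definition of $r$ gives $n\varepsilon^d\rho^d=\Delta^{-2}$.

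By Poissonization, cubes are usable independently, each with probability at least $c\varepsilon^d\rho^d$. By Chebyshev's inequality, at least $c\Delta^{-2}$ cubes are usable and the average of $\hat B$ exceeds $1/2$, except with probability $O(\Delta^2)$. Given that many usable cubes, the average of $\hat A-\theta\hat B$ has mean square $O(\Delta^2)$. Since $\hat\theta$ is bounded, the theorem follows. ∎

### 4.2. Proof of Theorem 3.2

Fix an interior point $z_0$ of $K$, and let $\theta_0=\Phi(z_0)$. On the finite subset of $\mathcal Y$ from Section 3, choose a law $Q_0$ with positive weights and mean $z_0$. Its covariance $\Sigma$ is nonsingular. For $z$ near $z_0$, the law

$$dQ_z=\{1+(z-z_0)^\top\Sigma^{-1}(y-z_0)\}\,dQ_0 \tag{8}$$

has mean $z$, is affine in $z$, and has density between $1/2$ and $2$. Two constant functions $f$ at distance $cn^{-1/2}$ in the gradient direction give the first bound.

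Choose affine coordinates centered at $z_0$ in which the nearby level surfaces are graphs

$$m_\theta(\eta)=(\eta,H_\theta(\eta)),\qquad \eta\in\mathbb R^{N-1},\qquad \nabla H_{\theta_0}(0)=0.$$

By curvature, $\partial_e^2H_{\theta_0}(0)\ne0$ for some direction $e$.

On the grid, let $\eta(x)$ be a sum of disjoint smooth bumps taking the values $\pm c\delta e$ at the design points, with independent fair signs. For small $c$, the function $f=m_{\theta_0}(\eta)$ belongs to $\mathcal F(s,L)$. By (8), the mixture law of the data is exactly $Q_{\bar z}^{\otimes n}$, where $\bar z$ is the midpoint of the points $m_{\theta_0}(\pm c\delta e)$. This is also the law of the data for $f\equiv\bar z$, and $|\Phi(\bar z)-\theta_0|\asymp\delta^2$. ∎

### 4.3. Proof of Theorem 3.3

We first imitate a change of $\theta$ by a *signed* mixture of local changes of $f$ and $p$. We then turn the signed mixture into true priors. Three ideas come from Aronow and Lopatto (2026): encoding design-dependent interpolation in a random density, measuring its cost through product representations, and tilting the prior to cancel the Poisson normalization. The cubic identities of Section 4.5 and the recursion (9) for nonlinear constraints are the new steps.

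**Setting.** Keep the notation of Section 4.2. In part (i) let $\omega=0$. In part (ii) let $\omega=2t/s-1\in(0,1]$, and choose $z_0$ where divisibility fails. Failure is an open condition, so $z_0$ can be taken in the interior. Put

$$\Delta=n^{-r(\omega)},\qquad \Gamma^t=\frac{\Delta^{1/2}}{\delta}\Big(\frac{\Delta}{\delta^3}\Big)^{\omega}.$$

Then $n\Delta^2\Gamma^d=1$ and $n^{-1/d}\le\Gamma<1$. Fix a small $\kappa>0$ and set

$$M=\lceil4/\kappa\rceil,\qquad \delta'=n^{-2\kappa}\delta,\qquad I=[\theta_0,\ \theta_0+n^{-8\kappa}\Delta].$$

It suffices to prove $\mathcal R_n\ge c|I|$. Constants may depend on $\kappa$.

Dilate the design cube by the factor $n^{(1+\kappa)/d}$. For each unit lattice cube $b$ that meets it, let $B_b$ be the concentric ball of radius $2M+d+3$. For a finite configuration $x=(x_i)$ and a function $\eta$, write $\eta_i=\eta(x_i)$ and

$$F_\theta(\eta)=\bigotimes_i\big(1,m_\theta(\eta_i)\big).$$

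Outside a neighborhood of $0$, modify $m_\theta$ smoothly so that its values stay close to $z_0$. By (8), the joint density of the responses is a linear function of $F_\theta(\eta)$. Let $\Theta_i$ differentiate the $i$th factor with respect to $\theta$.

A *primitive mark* on $B_b$ is a pair of functions $(w,g)$ that equals $(1,0)$ outside $B_b$ and satisfies $1-c_0\le w\le1$ and $\|g\|_{C^s}\le\delta'$. Here $c_0>0$ is so small that $(1-c_0)^M\ge\max(1/2,p_-,1/p_+)$. Write $w(x)=\prod_iw(x_i)$.

Call a configuration *crowded* if some $j$ of its points, $2\le j\le M$, are joined by a tree whose edges have lengths at most 2, with product at most $2^M\Gamma$.

LEMMA 4.1. *For $\theta\in I$ and $\|\eta\|_{C^s}\le M\delta'$, there are signed measures $\mu^\eta_{b,\theta}$ on primitive marks on $B_b$, depending measurably on $\theta$ and $\eta|_{B_b}$, with the following properties.*

*(a) The total variation of each is at most $n^{7\kappa}/\Delta$.*

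*(b) The image of each under $(w,g)\mapsto w$ is zero.*

*(c) For every configuration $x$ of at most $M$ points,*

$$\sum_b\int w(x)\,F_\theta(\eta+g)\,d\mu^\eta_{b,\theta}=\sum_i\chi_i(x)\,\Theta_iF_\theta(\eta)+O(1/n),$$

*where $0\le\chi_i\le1$, and all $\chi_i=1$ unless $x$ is crowded.*

The lemma is proved in Section 4.5.

**Positive intensities.** A *mark of level $j$* is a list of $j$ primitive marks. Its $w$ is the product of theirs, its $g$ is their sum, and its support is the union of their balls. For a collection $\mathcal A$ of marks, let $\eta_{\mathcal A}$ be the sum of their functions $g$. If the total level of $\mathcal A$ is below $M$, define

$$\mu^{[\mathcal A]}_{b,\theta}=\sum_{\mathcal A'\subset\mathcal A}(-1)^{|\mathcal A\setminus\mathcal A'|}\,\mu^{\eta_{\mathcal A'}}_{b,\theta}.$$

For $j=1,\dots,M$, define recursively

$$\begin{aligned}
\mu^j_\theta&=\sum_b\sum_{k\ge0}\frac1{k!}\sum_{j_1+\dots+j_k=j-1}\int \mathcal A*\mu^{[\mathcal A]}_{b,\theta}\ d(\nu_\theta^{j_1}\otimes\dots\otimes\nu_\theta^{j_k})(\mathcal A),\\
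\nu^j_\theta&=\int_I|\mu^j_\tau|\,d\tau-\int_{\theta_0}^\theta\mu^j_\tau\,d\tau .
\end{aligned} \tag{9}$$

The first integral runs over $k$-tuples of marks that meet $B_b$. The symbol $\mathcal A*\mu$ denotes the image of $\mu$ under joining the lists in $\mathcal A$ to the new primitive mark.

Each $\nu^j_\theta$ is a finite nonnegative measure. By (a) and induction, it gives mass $O(n^{-\kappa j})$ to the marks meeting any unit ball. All supports have diameter at most a constant $R\ge\operatorname{diam}B_b$. Put $\nu_\theta=\sum_j\nu_\theta^j$. By (b), the $w$-marginal of $\nu_\theta$ does not depend on $\theta$.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\mathcal N$ of finite intensity $\nu$,

$$E\sum_{\mathcal A\subset\mathcal N,\ |\mathcal A|=k}G(\mathcal A,\mathcal N)=\frac1{k!}\int EG(\mathcal A,\mathcal N\cup\mathcal A)\,d\nu^{\otimes k}(\mathcal A). \tag{10}$$

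Suppose $\nu\le\nu_\theta$, and consider the $N_0$ marks that meet a given set of bounded diameter. If their total level is at least $M$, the same is true of some subcollection of at most $M$ marks. Hence (10) gives

$$E\,(1+N_0)^M\,\mathbf 1(\text{total level}\ge M)\le Cn^{-\kappa M}\le Cn^{-4}. \tag{11}$$

**The priors.** Given $\mathcal N$, put $p_{\mathcal N}=\prod_{\mathcal N}w$ and $f=m_\theta(\eta_{\mathcal N})$. Draw the design as a Poisson process of intensity $\lambda p_{\mathcal N}$ on the dilated cube, where $\lambda=4n^{-\kappa}$. Draw the responses from (8). The prior for $\mathcal N$ is the Poisson law of intensity $\nu_\theta$, reweighted in proportion to $\exp(\lambda\int p_{\mathcal N})$.

Adding marks decreases this weight. By (10), the expected number of subcollections of any given kind is therefore at most its Poisson value. So with probability tending to one, every unit lattice cube is met by marks of total level below $M$.

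On this event, return to the original coordinates. The normalized density lies in $[p_-,p_+]$, and $\|\eta_{\mathcal N}\|_{C^s}\le C\delta'n^{(1+\kappa)s/d}\to0$. The parameter is thus admissible. The expected sample size is at least $2n$, so with probability tending to one we can extract $n$ i.i.d. observations. It remains to show that the mixtures at the two ends of $I$ have total variation distance $o(1)$.

**Comparison of the mixtures.** The weight cancels the exponential factor in the Poisson likelihood. So the design has density proportional to $\lambda^{|x|}\exp\int(w(x)-1)\,d\nu_\theta$, which does not depend on $\theta$. Given the design $x$, the marks form a Poisson process of intensity $w(x)\,d\nu_\theta$.

Join design points at distance at most $R$, and call the connected components *clumps*. Given the design, the responses of different clumps are independent, and the law for a clump depends only on its own points. The design intensity never exceeds $\lambda$. Hence a clump of more than $M$ points occurs with probability $O(n\lambda^M)=o(1)$.

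Let $x$ now be a clump of at most $M$ points. Differentiating the series for a Poisson expectation and using (b), we obtain, for almost every $\theta$,

$$\frac d{d\theta}EF_\theta(\eta_{\mathcal N})=E\sum_i\Theta_iF_\theta(\eta_{\mathcal N})-\sum_j\int w(x)\,EF_\theta(\eta_{\mathcal N}+g)\,d\mu^j_\theta .$$

By (9) and (10), the last sum equals

$$E\sum_b\sum_{\mathcal A}\int w(x)\,F_\theta(\eta_{\mathcal N}+g)\,d\mu^{[\mathcal A]}_{b,\theta},$$

where $\mathcal A$ runs over the subcollections of $\mathcal N$ whose marks meet $B_b$ and have total level below $M$. By (b), only the $O(1)$ balls $B_b$ that meet $x$ contribute.

Suppose the marks meeting these balls have total level below $M$. Then Möbius inversion gives $\sum_{\mathcal A}\mu^{[\mathcal A]}_{b,\theta}=\mu^{\eta_{\mathcal N}}_{b,\theta}$, and (c) applies. The opposite event contributes $O(1/n)$, by (a) and (11). Therefore

$$\Big|\frac d{d\theta}EF_\theta(\eta_{\mathcal N})\Big|\le C\,\mathbf 1(x\text{ is crowded})+C/n .$$

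The response density of the clump is at least $2^{-M}$. The squared Hellinger distance between its two laws is thus at most $C|I|^2\{\mathbf 1(x\text{ is crowded})+n^{-2}\}$.

Integration over the edge vectors of a tree bounds the expected number of crowded clumps by $Cn\Gamma^d(\log n)^M$. The expected sum of the squared Hellinger distances is therefore at most

$$C|I|^2\,n\Gamma^d(\log n)^M=Cn^{-16\kappa}(\log n)^M\to0 .$$

Under one of the two priors, any estimate then errs by at least $|I|/2$ with probability at least $1/2-o(1)$. ∎

### 4.4. Proof of Proposition 3.1

Write the mean of $Y$ as $(\pi,\pi\mu_1,(1-\pi)\mu_0)$. A level surface is $\mu_1=\varphi(\mu_0)$, where $\varphi(\Lambda(b))=\Lambda(b+\theta)$.

Along a straight line with parameter $\tau$, the increment of $\mu_a$ is $\tau v_a/(1+\tau c_a)$, where $c_1=\dot\pi/\pi$ and $c_0=-\dot\pi/(1-\pi)$. Tangency means $v_1=\varphi'v_0$. The coefficients of $\tau^2$ and $\tau^3$ in $\mu_1-\varphi(\mu_0)$ are then

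$$P=-v_0\{\varphi'(c_1-c_0)+\tfrac12\varphi''v_0\},\qquad T=\varphi'v_0(c_1^2-c_0^2)+\varphi''v_0^2c_0-\tfrac16\varphi'''v_0^3 .$$

The form $P$ is a product of two independent linear factors, and $v_0$ divides $T$. Where the second factor vanishes, $T=-\varphi'v_0^3\,\mathcal S\varphi/6$. The chain rule gives $(\mathcal S\varphi)(\Lambda(b))\,\Lambda'(b)^2=\mathcal S\Lambda(b+\theta)-\mathcal S\Lambda(b)$, which proves the criterion. For the five links, in the order stated, $\mathcal S\Lambda(b)$ equals

$$0,\qquad -\tfrac12,\qquad -\tfrac12,\qquad -1-\tfrac12b^2,\qquad -\tfrac12(1+e^{2b}).$$

For the correlation, standardize both variables at the base point. Let the means be $a_1,a_2$ and the second moments $1+u_1,1+u_2$. Up to a common sign, the graph of the mixed moment has quadratic and cubic terms

$$P=-a_1a_2+\tfrac\theta2(a_1^2+a_2^2)+\tfrac\theta8(u_1-u_2)^2,$$

$$T=-\tfrac\theta4(u_1-u_2)(a_1^2-a_2^2)-\tfrac\theta{16}(u_1-u_2)^2(u_1+u_2).$$

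Let $\theta\ne0$ and suppose $T=lP$. Setting first $a=0$ and then $u=0$ forces $l=-(u_1+u_2)/2$. But then $lP$ contains the monomial $a_1a_2u_1$, and $T$ does not. ∎

### 4.5. Signed local perturbations

This section proves Lemma 4.1. Fix $b$, $\theta$ and $\eta$, and let $x_1,\dots,x_j$, with $j\le M$, be the points in $B_b$. Let $\beta$ be a smooth radially nonincreasing function, equal to 1 on the unit ball and to 0 outside the ball of radius 2.

**Step 1: shapes.** Choose $k_0=O(\log n)$ with $2^{-k_0}\le\Gamma$. Give every pair of points an independent random label $\rho_{il}$. With $z=x_i-x_l$, the label is

- $2^{-k}$ with probability $\beta(2^kz)-\beta(2^{k+1}z)$, for $0\le k\le k_0$;
- $0$ with probability $\beta(2^{k_0+1}z)$;
- "far", with numerical value 1, with probability $1-\beta(z)$.

A *shape* is an assignment of all labels. There are $O((\log n)^{M^2})$ shapes, and their probabilities form a smooth partition of unity in $x$.

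Join the pairs that are not far, and let $S$ be the component of a point of $b$. It lies within distance $2M$ of $b$, so it is also a component of the full configuration. Take a minimum spanning tree of $S$ for the labels, and let $\Pi$ be the product of its labels. Call $S$ *good* if $\Pi\ge\Gamma$. If $S$ is not good, the configuration is crowded.

For $|S|\ge2$, let $\varepsilon$ be the smallest tree label, on the edge $\{1,2\}$, say. Let $\rho$ be the product and $\rho_*$ the minimum of the other tree labels, both taken as 1 if there are none. Then $\Pi=\varepsilon\rho$ and $\rho_*\ge\max(\varepsilon,\rho)$.

**Step 2: costs.** Fix a shape and a good $S$. The representations below are required only where this shape has positive probability.

The *norm* of a coefficient $k(x)$ is the least total variation of a measure $m$ with

$$k(x)=\int\prod_i\phi_{a,i}(x_i)\,dm(a),\qquad|\phi_{a,i}|\le1 .$$

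This norm is submultiplicative. By Fourier inversion, a fixed smooth compactly supported function of $(u_1(x_1),\dots,u_j(x_j))$, or of $u(x_i)-u(x_l)$, has norm $O(1)$, whatever the maps $u_i$ and $u$. Consequently:

- shape probabilities and smooth functions of $\eta_1,\dots,\eta_j$ have norm $O(1)$;
- the coordinates of $(x_i-x_l)/|x_i-x_l|^2$ have norm $O(\rho_{il}^{-1})$;
- for smooth $a$, the difference $a(\eta_i)-a(\eta_l)$ has norm $O(\delta\rho_{il}^t)$.

For the last claim, the difference is at most $\sigma=C\delta\rho_{il}^t$ in size. It therefore equals $\sigma\psi((a(\eta_i)-a(\eta_l))/\sigma)$, where $\psi$ is a test function equal to the identity on $[-1,1]$.

Let $\nabla_i$ be the gradient in $\eta_i$. A *field* is an operator $\sum_ik(x,x_i)\nabla_i$, where

$$k(x,u)=\int g_a(u)\prod_i\phi_{a,i}(x_i)\,dm(a),$$

and each $g_a$ is supported in $B_b$ with $\|g_a\|_{C^s}\le1$. Its norm is again the least total variation of $m$. The functions $k(x,\cdot)$ used below vanish beyond distance 1 from $S$. We represent them by Fourier inversion, multiplied by a fixed cutoff in $u$ that is supported in $B_b$ and equals 1 on that region. A frequency $\zeta$ in $u$ then contributes a factor $C(1+|\zeta|)^s$.

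Suppose $S'\subset S$ is at distance at least $a/2$ from all other points, where $a\le1$. The function $1-\prod_{i\in S'}\{1-\beta(8(u-x_i)/a)\}$ shows that

$$\Big\|\sum_{i\in S'}\nabla_i\Big\|\le Ca^{-s}. \tag{12}$$

This applies to $S$ itself with $a=1$. By minimality of the tree, it also applies to either side of a tree edge with label $a$. Moreover, for every $i\in S$,

$$\|\nabla_i\|\le C\,\Pi^{-t}\qquad\text{and}\qquad\|\nabla_i\|\le C\varepsilon^{-t}\rho^{t-s}. \tag{13}$$

For $s\le1$, both bounds follow from (12) with $a=\varepsilon$. For $s>1$, put

$$e_{il}(u)=1-\frac{\langle u-x_i,\,x_l-x_i\rangle}{|x_l-x_i|^2}.$$

The first bound comes from the function $\beta(4(u-x_i))\prod_{l\in S\setminus\{i\}}e_{il}(u)$. Indeed, the star at $i$ is a spanning tree, so $\prod_l\rho_{il}\ge\Pi$. For the second bound with $i=1$, use $\beta(8(u-x_1)/\rho_*)\,e_{12}(u)$, whose norm is $O(\varepsilon^{-1}\rho_*^{1-s})$. The case $i=2$ is the same. For the other points, use (12) with $a=\rho_*$.

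A *term* is a coefficient multiplying the result of applying $k$ coordinates of fields to $F=F_\theta(\eta)$, where $k$ is 2 or 3. Its *cost* is $\delta^{-k}$ times the product of the norms of the coefficient and the fields. We claim that

$$\sum_{i\in S}\Theta_iF\ \text{ is a sum of terms of total cost }O(1/\Delta). \tag{14}$$

**Step 3: second order.** Let $Z_i$ be $F$ with its $i$th factor replaced by $(0,\dots,0,1)$. Then

$$\Theta_iF=a_iZ_i,\qquad Z_i=\frac{(e\cdot\nabla_i)^2F}{\partial_e^2H_\theta(\eta_i)},\qquad a_i=\partial_\theta H_\theta(\eta_i). \tag{15}$$

So $Z_i$ and $\Theta_iF$ cost $O(\delta^{-2}\|\nabla_i\|^2)$. By (13), this proves (14) when $\omega=0$. It also does so when $|S|=1$, since $\Delta\le\delta^2$, and whenever $\varepsilon^t\rho^{s-t}\ge\Delta^{1/2}/\delta$.

There remains the case $\omega>0$ and $\varepsilon^t\rho^{s-t}<\Delta^{1/2}/\delta$. In this case

$$\rho^s\ge\Delta/\delta^3,\qquad \rho^{2s}\ge\delta,\qquad \varepsilon^t\rho^{2(s-t)}\ge\delta. \tag{16}$$

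The first inequality follows from $(\varepsilon\rho)^t\ge\Gamma^t$ and $2t-s=\omega s$. The second follows from the first, because $r(\omega)d/s\le(3+7\omega)/(1+2\omega)\le10/3$. For the third, $t\le s\le2t$ gives $\varepsilon^t\rho^{2(s-t)}\ge(\varepsilon\rho)^s\ge\Gamma^s\ge\delta$.

**Step 4: third order on the close pair.** At $z_0$, the form $D^2H[v,v]$ is nonzero and does not divide $D^3H[v,v,v]$. Thus the cubic forms $v_\gamma D^2H[v,v]$, $\gamma=1,\dots,N-1$, together with $D^3H[v,v,v]$, are linearly independent near $(\theta_0,0)$. Hence there is a symmetric tensor $c$, smooth in $(\theta,\eta)$, with

$$\sum_{\alpha,\beta}c^{\alpha\beta\gamma}\,\partial_{\alpha\beta}H=0\ \text{ for all }\gamma,\qquad \sum_{\alpha,\beta,\gamma}c^{\alpha\beta\gamma}\,\partial_{\alpha\beta\gamma}H=1 .$$

Write $c_i$ for its value at $\eta_i$, and $c_i(U,V,W)=\sum c_i^{\alpha\beta\gamma}U_\alpha V_\beta W_\gamma$ for fields $U,V,W$. Then

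$$c_i(\nabla_i,\nabla_i,\nabla_i)F=Z_i,\qquad c_i(\nabla_i,\nabla_i,\nabla_l)F=0\quad(l\ne i). \tag{17}$$

Put $V=\nabla_1+\nabla_2$ and $c'=c_1-c_2$. Expanding and using (17), we get

$$c_1(V,V,V)F=Z_1+Z_2+3c'(\nabla_2,\nabla_2,V)F-2\,\langle c',D^3H(\eta_2)\rangle\,Z_2 .$$

Also, $(\Theta_1+\Theta_2)F=a_1(Z_1+Z_2)+(a_2-a_1)Z_2$.

The coefficients $c'$ and $a_2-a_1$ have norm $O(\delta\varepsilon^t)$, and $\|V\|\le C\rho^{-s}$ by (12). By (13) and (16), the difference between $(\Theta_1+\Theta_2)F$ and $a_1c_1(V,V,V)F$ therefore costs at most

$$C\,\delta\varepsilon^t\cdot\delta^{-3}(\varepsilon^{-t}\rho^{t-s})^2\rho^{-s}\le C\delta^{-3}\rho^{-s}\le C/\Delta .$$

For $l\ne1,2$, the terms $Z_l$ and $\Theta_lF$ cost $O(\delta^{-2}\rho^{-2s})=O(1/\Delta)$.

**Step 5: reduction along the tree.** It remains to treat $c_1(V,V,V)F$. Its direct cost $\delta^{-3}\rho^{-3s}$ is too large, so we rewrite it.

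Contract the edge $\{1,2\}$ to a root. For each other vertex $l$, let $D_l$ be the sum of the $\nabla_i$ over $l$ and its descendants. Let $D_0=\sum_{i\in S}\nabla_i$. Let $\Sigma_l$ be the sum of the $D_{l'}$ over the children $l'$ of $l$, and define $\Sigma_0$ likewise for the root. Then $V=D_0-\Sigma_0$ and $\nabla_l=D_l-\Sigma_l$. Regarding these as commuting indeterminates, we have

$$D_l^2=\nabla_l^2+2D_l\Sigma_l-\Sigma_l^2\qquad(l\neq0).$$

Apart from a multiple of $\nabla_l^2$, this substitution moves at least one factor to a deeper vertex. Repeating it finitely often yields

$$V^3=Q(D)+\sum_{l\in S\setminus\{1,2\}}\nabla_l^2\,L_l .$$

Here $Q$ is a cubic form in which no $D_l$ with $l\ne0$ is squared. Each $L_l$ is a linear combination of $V$ and the $\nabla_{l'}$ with $l'\ne1,2$. All coefficients are bounded, since there are finitely many trees. Because $c_1$ is symmetric and trilinear, the identity carries over to the operators $c_1(\cdot,\cdot,\cdot)$.

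A monomial of $Q$ uses each tree edge at most once. By (12), it costs $O(\delta^{-3}\rho^{-s})$.

The term $c_1(\nabla_l,\nabla_l,\nabla_l)F$ is a smooth multiple of $Z_l$, which was handled in Step 4. In every other term arising from $\nabla_l^2L_l$, (17) lets us replace $c_1$ by $c_1-c_l$, whose norm is $O(\delta)$. Such a term costs $O(\delta^{-2}\rho^{-3s})$.

By (16), all these costs are $O(1/\Delta)$. This proves (14).

**Step 6: from terms to marks.** For every $x_i\in b$ whose component $S$ is good, take (14) with weight $1/|S|$, and average over shapes. The indicator of $x_i\in b$ has norm at most one, so the total cost is $O((\log n)^{M^2}/\Delta)$. Summing these expressions over $b$ gives $\sum_i\chi_i\Theta_iF$, where $\chi_i$ is the probability that the component of $i$ is good.

Insert the representations of the coefficients and fields. Each term becomes an integral of products $\prod_i\phi_i(x_i)$ multiplied by derivatives

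$$\partial_{\tau_1}\cdots\partial_{\tau_k}F_\theta\Big(\eta+\sum_l\tau_lg_l\Big)\Big|_{\tau=0},$$

where the functions $g_l$ do not depend on $x$. Replace each derivative by a finite difference formula with $|\tau_l|\le\delta'/3$. Choose its order fixed but so high that the total error is $O(1/n)$. The weights are $O(\delta'^{-k})$ and sum to zero.

Finally, let $w_\tau=\tau_0+\sum_{l\le j}\tau_l\phi_l$ on $B_b$, and $w_\tau=1$ elsewhere. For a configuration of at most $M$ points, $w_\tau(x)$ is a polynomial in $\tau$ of degree at most $M$. Its coefficient of $\tau_1\cdots\tau_j$ is zero unless $B_b$ contains exactly $j$ points. In that case it is the sum of $\prod_i\phi_i(x_i)$ over all orderings of these points.

By polynomial interpolation, this coefficient is a fixed linear combination of the values $w_\tau(x)$ at finitely many $\tau$ close to $(1-c_0/2,0,\dots,0)$. For these $\tau$ we have $1-c_0\le w_\tau\le1$. Dividing by $j!$ and summing over $j\le M$ defines $\mu^\eta_{b,\theta}$ and proves (c).

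The total variation is at most $C(\delta/\delta')^3(\log n)^{M^2}/\Delta$, which gives (a) for large $n$. Property (b) holds because the difference weights sum to zero. All representations are explicit Fourier integrals, so they are measurable in $(\theta,\eta)$. ∎
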